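# Minimax and Admissible Regularization of the Plug-in Bandwidth for the Regression Discontinuity Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Imbens–Kalyanaraman bandwidth adds a multiple $\lambda$ of the variance of a pilot curvature estimate to the square of that estimate. The working paper takes $\lambda=1$ and the published paper $\lambda=3$. We ask which multiples are optimal. The criterion is the expected value of the asymptotic mean squared error formula at the selected bandwidth. Errors are normal with known variances, and the pilot is linear, with maximal bias $B$ standard deviations. If $B=0$ or $B^2\ge 5/3$, a regularized bandwidth does at least as well as an oracle whose squared curvature is increased by $8/5$ times the pilot's maximal mean squared error. This holds at every sample size and curvature, and no rule based on the pilot can lower the constant $8/5$. The multiples that achieve it are $(21+7B^2)/5$ alone if $B^2\ge5/3$, and an interval containing 3 but not 1 if $B=0$. For every $B$ we also find all multiples that are admissible among rules based on the pilot. The multiple 1 always is, and 3 is if and only if $B\ge1$.

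**JEL Classification:** C14, C44

**Keywords:** *Bandwidth Selection, Regularization, Oracle Inequality, Admissibility, Regression Discontinuity Designs*

## 1 Introduction

In a regression discontinuity (RD) design (Thistlethwaite and Campbell, 1960), a treatment effect is identified by the jump of a regression function at a threshold. The jump is usually estimated by local linear regression (Hahn, Todd and Van der Klaauw, 2001). Imbens and Kalyanaraman (2010, 2012; IK below) showed that the asymptotically optimal bandwidth depends on the reciprocal of $\Delta^2$, where $\Delta$ is the jump in the second derivative. An estimate $\hat\Delta$ can be near zero by chance, so they replace $\Delta^2$ by $\hat\Delta^2+\lambda r$, where $r$ is the variance of $\hat\Delta$. The 2010 version has $\lambda=1$. The 2012 version has $\lambda=3$, motivated by the approximate bias of $1/\hat\Delta^2$. Such a term is now standard (Calonico, Cattaneo and Titiunik, 2014; Cattaneo, Idrobo and Titiunik, 2020).

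The existing optimality theory does not choose among values of $\lambda$. The no-regret theorem of IK concerns a fixed $\Delta\neq0$, where the added term vanishes in the limit. Arai and Ichimura (2018) note that the IK bandwidth is generally not optimal at $\Delta=0$, and develop a two-bandwidth rule, again with pointwise asymptotic guarantees. Armstrong and Kolesár (2018, 2020) and Imbens and Wager (2019) obtain uniform guarantees by imposing a bound on the curvature instead of estimating it. In density estimation, the limits to bandwidth selection found by Hall and Marron (1991) and Fan and Marron (1992) are asymptotic. The closest decision theory is that of Saxena and Alam (1982) and Chow (1987), who estimate a noncentrality parameter under squared error loss.

In this paper we treat the choice of regularization as a finite-sample decision problem. The loss is the asymptotic mean squared error formula of IK, errors are normal with known variances, and $\hat\Delta$ is linear with maximal bias $\bar b=B\sqrt r$. There are three contributions.

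(i) For $B=0$ and for $B^2\ge5/3$ we find the exact cost of having to use $\hat\Delta$ in place of $\Delta$. It equals that of increasing $\Delta^2$ by $\frac85(r+\bar b^2)$. We also find every $\lambda$ that attains it. The two cases correspond to undersmoothed and to mean-squared-error optimal pilots. For the idealized IK pilot the only solution is $\lambda=11.2$.

(ii) For every $B$ we show that the values of $\lambda$ admissible among rules based on $\hat\Delta$ form an interval between two Schrödinger eigenvalues. None of them attains the bound in (i). For $B=0$ we give an explicit rule that attains the bound and is admissible.

(iii) Under a known bound on the third derivative, regularizing the best linear pilot comes within a factor $10/3$ of the smallest cost achievable by any bandwidth rule. The factor is $5/4$ if that pilot has $B^2\ge5/3$.

## 2 Basic model

We observe outcomes $Y_i$ and a forcing variable $X_i$, $i=1,\dots,N$, and unit $i$ is treated if $X_i\ge c$. All expectations are conditional on the $X_i$. The estimand is the jump at $c$ of the regression function $m$. Write
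$$\Delta=\Delta(m)=m_+^{(2)}(c)-m_-^{(2)}(c),\qquad v=\frac{\sigma_+^2(c)+\sigma_-^2(c)}{f(c)},$$
where $f$ is the density of the forcing variable and $\sigma^2_\pm(c)$ are the one-sided limits of the conditional variance.

**Assumption 2.1:** The $Y_i$ are independent $\mathcal N(m(X_i),\sigma^2(X_i))$. The variances and $v$ are positive and known.

**Assumption 2.2:** For a given open interval $I\ni c$ and a given $M\ge0$, the function $m$ lies in the class $\mathcal M$ of functions whose second derivative is Lipschitz with constant $M$ on each side of $c$ within $I$. Each side of $I$ contains at least three distinct $X_i$.

**Assumption 2.3:** The pilot is $\hat\Delta=\sum_{i:X_i\in I}\gamma_iY_i$. Its weights do not depend on the outcomes, and it is unbiased when $m$ is quadratic on each side of $c$.

The curvature $\Delta$ is unrestricted. Let
$$r=\mathbb V(\hat\Delta),\qquad \bar b=\max_{m\in\mathcal M}|\mathbb E\hat\Delta-\Delta|,\qquad B=\bar b/\sqrt r .$$
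The case $B=0$ arises when $m$ is quadratic on each side of the pilot window. It is also the limiting case for an undersmoothed pilot.

IK fit a quadratic on a window of width $h_2$ on each side. In large samples each estimated second derivative has variance $720\sigma_\pm^2(c)/(Nf(c)h_2^5)$ and maximal bias $Mh_2/2$. Their algorithm aims at the $h_2$ that minimizes the resulting mean squared error, where the squared bias is $5/2$ times the variance. With equal variances on the two sides, this idealized pilot has $B^2=5$.

## 3 Error Criterion and the Price of Unknown Curvature

### 3.1 Error Criteria

IK derive the asymptotic mean squared error of the local linear estimator,
$$\mathrm{AMSE}(h)=C_1h^4\Delta^2+\frac{C_2v}{Nh},\tag{3.1}$$
where $C_1$ and $C_2$ depend only on the kernel. Put $C_K=(C_2/(4C_1))^{1/5}$ and $C_N=5C_1C_K^4(v/N)^{4/5}$. An oracle who knows $\Delta$ achieves $\inf_h\mathrm{AMSE}(h)=C_N(\Delta^2)^{1/5}$. The regularized bandwidths are
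$$\hat h_\lambda=C_K\left(\frac{v}{\hat\Delta^2+\lambda r}\right)^{1/5}N^{-1/5},\qquad\lambda>0 .$$

The risk of a rule $\hat h$ is $\mathbb E[\mathrm{AMSE}(\hat h)]$. As in the no-regret theorem of IK, a deterministic criterion is evaluated at a random bandwidth. This risk differs from the exact mean squared error of the final estimator. It ignores the dependence between $\hat h$ and the estimation error, and it omits higher-order bias terms, which can matter when $\Delta$ is small. All our results concern this risk. Without regularization it is infinite whenever $\Delta\ne0$, because $\mathbb E|\hat\Delta|^{-8/5}=\infty$.

The ratio of risk to oracle risk is unbounded near $\Delta=0$ for every rule. We therefore measure regret in units of squared curvature. The *price* $\Pi(\hat h)$ is the smallest $\Pi\in[0,\infty]$ such that
$$\mathbb E[\mathrm{AMSE}(\hat h)]\le C_N(\Delta^2+\Pi)^{1/5}\quad\text{for all }m\in\mathcal M.\tag{3.2}$$
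A rule with price $\Pi$ has relative regret at most $\Pi/(5\Delta^2)$, and risk at most $C_N\Pi^{1/5}$ at $\Delta=0$.

A *pilot rule* is a measurable function of $\hat\Delta$ with values in $(0,\infty)$. It is *minimax* if no pilot rule has a smaller price. It is *admissible* if no pilot rule has weakly smaller risk for all $m\in\mathcal M$ and strictly smaller risk for some.

### 3.2 A Normalized Problem

Let $T=\hat\Delta/\sqrt r$, $\eta=\mathbb ET$ and $\delta=\Delta/\sqrt r$. Index bandwidths by $a>0$ through $h(a)=C_K(v/(Nra))^{1/5}$, so that $\hat h_\lambda=h(T^2+\lambda)$.

**Lemma 3.1:** (NORMALIZATION) *Suppose Assumptions 2.1–2.3 hold. Then $T\sim\mathcal N(\eta,1)$, the pair $(\delta,\eta)$ ranges over the whole strip $|\delta-\eta|\le B$, and*
$$\mathrm{AMSE}(h(a))=C_Nr^{1/5}\,\ell(\delta^2,a),\qquad \ell(y,a)=\tfrac15\,y\,a^{-4/5}+\tfrac45\,a^{1/5}.$$

For a pilot rule $a(T)$ write $R(y,\eta)=\mathbb E_\eta\,\ell(y,a(T))$. Given $\eta$, the possible values of $y=\delta^2$ fill the interval with endpoints
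$$V_-(\eta)=\max(|\eta|-B,0)^2,\qquad V_+(\eta)=(|\eta|+B)^2 .$$
The price is $r$ times the supremum of $R(y,\eta)^5-y$ over these pairs.

## 4 Optimal Regularization

### 4.1 Minimax regularization

Let $Z$ be standard normal. Define
$$\lambda_B=\frac{21+7B^2}{5},\qquad \underline\lambda=\frac{31-\sqrt{390}}5\approx2.25,$$
and let $\overline\lambda$ solve $\frac45\mathbb E(Z^2+\overline\lambda)^{1/5}=(8/5)^{1/5}$. Since $\lambda^{1/5}<\mathbb E(Z^2+\lambda)^{1/5}<(1+\lambda)^{1/5}$, we have $3.88<\overline\lambda<4.89$. Numerically, $\overline\lambda\approx4.00$.

**Theorem 4.1:** (THE PRICE OF UNKNOWN CURVATURE) *Suppose Assumptions 2.1–2.3 hold. Then:*

*(i) Every pilot rule has price at least $\frac85(r+\bar b^2)$.*

*(ii) If $B^2\ge5/3$, then for all $m\in\mathcal M$,*
$$\mathbb E[\mathrm{AMSE}(\hat h_{\lambda_B})]\le C_N\Big(\Delta^2+\tfrac85(r+\bar b^2)\Big)^{1/5}.\tag{4.1}$$

*(iii) If $B>0$ and $\lambda\ne\lambda_B$, the price of $\hat h_\lambda$ exceeds $\frac85(r+\bar b^2)$.*

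*(iv) If $B=0$, the price of $\hat h_\lambda$ equals $\frac85r$ if and only if $\underline\lambda\le\lambda\le\overline\lambda$.*

The constant $8/5$ is what the delta method suggests as $|\delta|\to\infty$. The theorem shows that it can be achieved at every $\delta$ with no remainder term, including where the pilot cannot distinguish $\Delta$ from zero.

For $B^2\ge5/3$ the minimax regularization term is $21/5$ times the pilot's variance plus $7/5$ times its squared maximal bias. At $B^2=5$ this gives $\lambda=56/5$, which would replace the constant 720 of IK (2010), and 2160 of IK (2012), by 8064. The multiple is unique because the bias can have either sign. At $\delta=\eta+B$,
$$R(\delta^2,\eta)^5-\delta^2=\tfrac85(1+B^2)+\frac{8B(\lambda_B-\lambda)}{5\eta}+O(\eta^{-2})\qquad(\eta\to\pm\infty).\tag{4.2}$$
With an unbiased pilot the middle term vanishes. Then $\lambda=3$ is exactly minimax and $\lambda=1$ is not.

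We do not determine the minimal price for $0<B^2<5/3$. The proof of (4.1) applies with $B$ replaced by any upper bound whose square is at least $5/3$. In that range the minimal price therefore lies between $\frac85(1+B^2)r$ and $\frac{64}{15}r$.

### 4.2 Admissible regularization

Let $e_-(B)$ and $e_+(B)$ be the lowest eigenvalues of the operators $-d^2/d\eta^2+V_\pm$ on the line:
$$e_\pm(B)=\inf\left\{\int(p'^2+V_\pm p^2)\,d\eta\ :\ \int p^2\,d\eta=1\right\}.$$

**Theorem 4.2:** (ADMISSIBILITY) *Suppose Assumptions 2.1–2.3 hold, with any $B\ge0$. Then $\hat h_\lambda$ is admissible among pilot rules if and only if*
$$e_-(B)\le\lambda\le e_+(B).$$
*In particular:*

*(i) $\lambda=1$ is admissible for every $B$, and is the only admissible value when $B=0$.*

*(ii) $\lambda=3$ is admissible if and only if $B\ge1$.*

*(iii) No admissible $\hat h_\lambda$ has price $\frac85(r+\bar b^2)$.*

The eigenvalues have a Bayesian explanation. The loss is affine in $\delta^2$, so a Bayes rule sets $a=\mathbb E[\delta^2|T]$. Write the prior density of $\eta$ as $p(\eta)e^{\eta^2/2}$, and let $V(\eta)$ be the prior mean of $\delta^2$ given $\eta$. Integrating by parts twice shows that the Bayes rule is $T^2+\lambda$ when $-p''+Vp=\lambda p$ and $p$ decays rapidly. A prior must be nonnegative, and only the lowest eigenfunction has constant sign. For $B=0$ the operator is the harmonic oscillator, whose two lowest eigenvalues are 1 and 3. The first gives the flat prior, and the second gives the signed measure $\eta\,d\eta$.

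## 5 Extensions

### 5.1 Rules that use all the data

A bandwidth rule need not be based on a pilot. It could use crossvalidation, for example. Let $\rho$ be the minimum of $r+\bar b^2$ over all pilots satisfying Assumption 2.3.

**Theorem 5.1:** (ARBITRARY RULES) *Suppose Assumptions 2.1 and 2.2 hold. Every bandwidth rule that is a measurable function of $Y_1,\dots,Y_N$ has price at least $\frac{32}{25}\rho$.*

*Take a pilot attaining $\rho$, and let $\lambda=(21+7\max(B^2,5/3))/5$. The price of $\hat h_\lambda$ is at most $10/3$ times that of any rule, and at most $5/4$ times that of any rule if $B^2\ge5/3$.*

### 5.2 Data-dependent regularization

When $B=0$, no constant multiple is both minimax and admissible. A small data-dependent addition to $\lambda=3$ achieves both. Define
$$F(x)=\int_1^\infty \delta\,e^{(1-\delta^2)/2}\cosh(x\delta)\,d\delta,\qquad a^\dagger(x)=x^2+3+\frac{x\sinh x}{F(x)} .$$

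**Theorem 5.2:** (AN ADMISSIBLE MINIMAX RULE) *Suppose Assumptions 2.1–2.3 hold with $B=0$. Then $h(a^\dagger(T))$ has price $\frac85r$ and is admissible among pilot rules. It is the generalized Bayes rule for the prior density $|\delta|\mathbf 1_{|\delta|\ge1}$.*

## 6 An Illustration

For the election data of Lee (2008), the figures reported in IK (2010) give $\hat\Delta=0.8926$ and $r=0.0500$, so that $T=3.99$. Their unregularized bandwidth is $0.3042$. Table 1 shows the bandwidths that the three multiples would give, with their properties in our model.

Table 1: REGULARIZED BANDWIDTHS FOR THE LEE DATA

| $\lambda$ | $\hat h_\lambda$ | Status if $B=0$ | Status if $B^2=5$ |
|---|---|---|---|
| 1 | 0.3005 | admissible, not minimax | admissible, not minimax |
| 3 | 0.2939 | minimax, not admissible | admissible, not minimax |
| 11.2 | 0.2735 | neither | minimax, not admissible |

The differences in risk can be larger than these bandwidths suggest. Take $B^2=5$ and $\delta=2+\sqrt5$, which is close to the observed $T$. By (4.1), the relative regret of $\lambda=11.2$ is below 9% whatever the pilot's bias. If the bias points toward zero, so that $\eta=2$, numerical integration gives a relative regret of about 32% for $\lambda=1$ and 12% for $\lambda=3$.

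## 7 Conclusion

In the normal model, with expected AMSE as the criterion, the regularization term of IK has exact optimality properties. Among pilot rules, the multiple 1 is always admissible, and the multiple 3 is minimax for an unbiased pilot. If the pilot's squared maximal bias is at least $5/3$ times its variance, the minimax multiple is unique and is considerably larger than either. The minimal price for $0<B^2<5/3$ remains open, as do the corresponding questions for estimated variances and data-dependent pilot windows.

## Appendix

Throughout, $\kappa=8/5$ and $C=1/(5\Gamma(4/5))$. Integrals in $u$ and $t$ are over $(0,\infty)$. For $0\le u<1/2$ put
$$t=\frac u{1-2u},\qquad s=1+2t=\frac1{1-2u},\qquad w(u)=s^{13/10}e^{-\lambda t},$$
and put $w(u)=0$ for $u\ge1/2$. Any expression containing the factor $w$ is zero there.

**Proof of Lemma 3.1:** By Taylor's formula, the bias is $\int k(x)m^{(3)}(x)\,dx$ for a bounded, compactly supported $k$. It therefore takes every value in $[-\bar b,\bar b]$. Adding a multiple of $(x-c)^2\mathbf 1_{x\ge c}$ to $m$ changes $\Delta$ arbitrarily and leaves the bias unchanged. The formula for the loss follows by substitution in (3.1). $\square$

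**Lemma A.1:** (RISK FORMULAS) *Let $R$ be the risk of $a=T^2+\lambda$.*

*(i) Let $d=\lambda-13/5$, $A=\eta^2+d$ and $\omega(u)=w(u)e^{du}$. If $A>0$, then*
$$R(y,\eta)=\ell(y+\kappa,A)+C\int(1-\omega(u))\Big(\tfrac45-(y+\kappa)u\Big)u^{-6/5}e^{-Au}\,du.\tag{A.1}$$

*(ii) For a polynomial $Q$ with $Q(0)=1$, let*
$$D_Q(y)=C\int\Big(\frac{w(u)Q(t)}s-e^{-\kappa u}\Big)u^{-6/5}e^{-yu}\,du .$$
*Then $(y+\kappa)^{1/5}-R(y,\sqrt y)=D_{Q_\lambda}(y)$, where*
$$Q_\lambda(t)=1+(\lambda-\tfrac{11}5)t+(4\lambda-\tfrac{26}5)t^2+4\lambda t^3 .$$

**Proof:** Let $n=\eta^2$. We have $\mathbb Ee^{-ta}=s^{-1/2}e^{-\lambda t-nu}$ and $dt=s^2du$. Also
$$\tfrac15a^{-4/5}=C\int t^{-1/5}e^{-ta}dt,\qquad a^{1/5}=C\int t^{-6/5}(1-e^{-ta})\,dt.$$
It follows that
$$\tfrac15\mathbb Ea^{-4/5}=C\int w\,u^{-1/5}e^{-nu}du,\tag{A.2}$$
and, for any real $d_0>-n$,
$$\mathbb Ea^{1/5}-(n+d_0)^{1/5}=C\int\big(e^{-d_0u}-(1-2u)w\big)u^{-6/5}e^{-nu}du.\tag{A.3}$$
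Indeed, the two sides of (A.3) have the same derivative in $n$, and both vanish as $n\to\infty$.

For (i), take $d_0=d$. Then $R-\ell(y+\kappa,A)$ is the integral against $Cu^{-6/5}e^{-Au}$ of
$$yu\omega+\tfrac45\big(1-(1-2u)\omega\big)-(y+\kappa)u=(1-\omega)\big(\tfrac45-(y+\kappa)u\big).$$

For (ii), take $n=y$ and $d_0=\kappa$. Then $(y+\kappa)^{1/5}-R$ is the integral against $Cu^{-6/5}e^{-yu}$ of
$$yu(e^{-\kappa u}-w)+\kappa ue^{-\kappa u}-\tfrac45e^{-\kappa u}+\tfrac45(1-2u)w .$$
Integrating the first term by parts removes the factor $y$, and the expression becomes $(1-\kappa u)w-uw'-e^{-\kappa u}$. Now use $w'/w=\frac{13}5s-\lambda s^2$ and $u=t/s$. $\square$

The next lemma uses the classical rule of signs for Laplace transforms (see Karlin, 1968).

**Lemma A.2:** *Suppose $Q(0)=1$ and $Q>0$ on $[0,\infty)$. Let*
$$S_Q(t)=s^2Q'(t)-\big(\lambda s^2-\tfrac35s-\kappa\big)Q(t).$$
*If the nonzero coefficients of $S_Q$, in order of increasing degree, are first positive and then negative, and if $D_Q(0)\ge0$, then $D_Q(y)\ge0$ for all $y\ge0$.*

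**Proof:** For $u<1/2$ the integrand of $D_Q$ has the sign of
$$G(t)=\log Q(t)+\tfrac3{10}\log s-\lambda t+\kappa t/s .$$
Here $G(0)=0$, $G(\infty)=-\infty$ and $G'=S_Q/(s^2Q)$. By Descartes' rule, $G$ first increases and then decreases. The integrand is also negative for $u\ge1/2$. So it is positive below some $u_0$ and negative above it, which gives $D_Q(y)\ge e^{-yu_0}D_Q(0)$. $\square$

The lower bounds reduce bandwidth choice to estimation of a functional, as in Hall and Marron (1991).

**Lemma A.3:** *Let the available data be either $\hat\Delta$ or $(Y_1,\dots,Y_N)$. Suppose $\Delta$ is bounded on $\mathcal M_0\subset\mathcal M$, and let $\rho_0$ be the minimax mean squared error for estimating $\Delta$ over $\mathcal M_0$ from these data. Then every bandwidth rule based on these data has price at least $\kappa\rho_0$.*

**Proof:** Let the rule have price $\Pi<\infty$. For $m\in\mathcal M_0$ write $\theta=\Delta(m)/\sqrt r$, with $|\theta|\le L$. Fix $\mu>L$ and add $\frac12\mu\sqrt r(X_i-c)^2\mathbf 1_{X_i\ge c}$ to each $Y_i$. This changes $T$ to $T+\mu$, and the new regression function is in $\mathcal M$ with $\delta=\mu+\theta$. Let $h(a)$ be the bandwidth chosen from the new data, and let $\hat\theta$ be the projection of $\sqrt a-\mu$ on $[-L,L]$.

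We have $\partial_x\ell(\delta^2,x^2)=\frac8{25}(x^2-\delta^2)x^{-13/5}$. Hence, uniformly as $\mu\to\infty$,
$$\ell(\delta^2,a)\ge\ell\big(\delta^2,(\mu+\hat\theta)^2\big)=\delta^{2/5}+\big(\tfrac8{25}+o(1)\big)\mu^{-8/5}(\hat\theta-\theta)^2 .$$
By (3.2), the expected loss is at most $\delta^{2/5}+\Pi\delta^{-8/5}/(5r)$. Therefore
$$\Pi\ge(\kappa+o(1))\,r\sup_{\mathcal M_0}\mathbb E(\hat\theta-\theta)^2\ge(\kappa+o(1))\rho_0.\qquad\square$$

**Proof of Theorem 4.1:**

*Part (i).* Give $\eta$ a compactly supported prior, and let $\delta=\eta\pm B$ with an independent fair sign. Under squared error, the Bayes risk for $\delta$ given $T$ is $B^2$ plus the Bayes risk for $\eta$. The latter can be made arbitrarily close to 1. Apply Lemma A.3.

*Part (ii).* Let $\lambda=\lambda_B$, so that $d=\kappa+\frac75B^2$. Put $H=y+\kappa(1+B^2)$. We must show $R(y,\eta)\le H^{1/5}$. The left side is affine in $y$ and the right side is concave, so it suffices to take $y=V_\pm(\eta)$.

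If $y=0$ and $|\eta|<B$, Jensen's inequality gives
$$R^5\le(4/5)^5(\eta^2+1+\lambda)\le\tfrac13\big(\tfrac{26}5+\tfrac{12}5B^2\big)\le H.$$
Since $R$ is even in $\eta$, the remaining cases are covered by $y=(\eta+B)^2$ with $\eta\in\mathbb R$. We bound the two terms of (A.1) in turn.

Define $z>-1/5$ by $y+\kappa=A(1+5z)$. Then
$$\ell(y+\kappa,A)^5=A(1+z)^5=y+\kappa+10Az^2k(z),\qquad k(z)=1+z+\tfrac{z^2}2+\tfrac{z^3}{10}.\tag{A.4}$$
The definition of $z$ gives $2B\eta=5Az+\frac25B^2$. Square this, substitute $\eta^2=A-d$, and drop the term in $B^4$, to obtain
$$10Az^2\le\kappa B^2(1-z-d/A).$$
The function $k$ is increasing, so $k(z)\ge k(-\frac15)>\frac45$. Also $(1-z)k(z)=1-z^2(5+4z+z^2)/10\le1$. Hence
$$H-\ell(y+\kappa,A)^5\ge\tfrac45\kappa B^2d/A.$$
Put $J=A+\frac54y$. By Cauchy–Schwarz, $B^2\le5(\eta^2+y/4)$, which is equivalent to $H\le J$. Since also $A\le J$, concavity of the fifth root gives
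$$H^{1/5}-\ell(y+\kappa,A)\ge\frac{32}{125}\,\frac{B^2d}{AH^{4/5}}\ge\frac{32}{125}\,B^2d\,J^{-9/5}.\tag{A.5}$$

Now consider the integral in (A.1). For $u<1/2$ we have $(\log\omega)'=-(s-1)(\lambda(s+1)-\frac{13}5)\le0$, and
$$\log\omega=-\lambda(t-u)+\tfrac{13}{10}(\log s-2u)\ge-\lambda(t-u).$$
Thus $0\le1-\omega\le2\lambda u^2/(1-2u)$. On the same range,
$$\tfrac45-(y+\kappa)u\le\tfrac45(1-2u)e^{-5yu/4}.$$
For $u\ge1/2$ the integrand is nonpositive. So the integral term is at most
$$\tfrac85\lambda\,C\,\Gamma(9/5)\,J^{-9/5}=\frac{32}{125}\,\lambda\,J^{-9/5}.$$
By (A.5) it is enough that $B^2d\ge\lambda$, that is, $7B^4+B^2\ge21$. This holds for $B^2\ge5/3$.

*Part (iii).* Fix any $\lambda>0$, take $y=(\eta+B)^2$, and let $|\eta|\to\infty$. The function $\omega$ is smooth and bounded, with $\omega(0)=1$ and $\omega'(0)=0$. So $|1-\omega(u)|$ is at most a constant times $u^2$, and the integral in (A.1) is $O(A^{-9/5})$. By (A.4),
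$$R^5-y=\kappa+10Az^2(1+z)+O(\eta^{-2}),\qquad 5Az=2B\eta+B^2+\tfrac{21}5-\lambda .$$
Expanding gives (4.2). If $B>0$ and $\lambda\neq\lambda_B$, the middle term of (4.2) is positive for one sign of $\eta$.

*Part (iv).* By part (i) and Lemma A.1, the price is $\kappa r$ exactly when $D_{Q_\lambda}\ge0$ on $[0,\infty)$. The condition $D_{Q_\lambda}(0)\ge0$ is equivalent to $\lambda\le\overline\lambda$. With $q_1=\lambda-\frac{11}5$ and $q_2=4\lambda-\frac{26}5$,
$$\begin{aligned}S_{Q_\lambda}={}&\big[\tfrac{78}5-(\lambda-\tfrac{31}5)^2\big]t+\big[2q_2(4-q_1)+8\lambda\big]t^2+\big[q_2(4-q_2)+8\lambda(6-q_1)\big]t^3\\&+8\lambda(4-q_2)t^4-16\lambda^2t^5 .\end{aligned}$$

If $\lambda<\underline\lambda$, the first coefficient is negative. The bracket in the definition of $D_{Q_\lambda}$ is then asymptotic to a negative multiple of $u^2$ at zero, so $D_{Q_\lambda}(y)<0$ for large $y$.

If $\underline\lambda\le\lambda\le\overline\lambda$, then $0<q_1<4$ and $q_2>0$. The first coefficient is nonnegative, the second is positive, and the last is negative. If the third is negative, then $q_2>4$ and the fourth is negative too. Lemma A.2 applies. $\square$

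**Proof of Theorem 4.2:** We convert domination into a differential inequality, in the tradition of Hodges and Lehmann (1951) and Brown (1971).

We use the following standard fact (Berezin and Shubin, 1991, Chapter 2). If $V$ is continuous and tends to infinity at $\pm\infty$, the lowest eigenvalue of $-d^2/d\eta^2+V$ is simple, with a positive $C^2$ eigenfunction that decays faster than any exponential. Our potentials are even and $O(1+\eta^2)$. Hence the eigenfunction is even, and its first two derivatives decay in the same way.

In terms of $g=a^{-4/5}$, the loss is $\frac15yg+\frac45g^{-1/4}$. It is strictly convex in $g$, with first derivative $\frac15(y-a)$ and second derivative $\frac14a^{9/5}$. Let $g(x)=(x^2+\lambda)^{-4/5}$, and write a competing rule as $g+\psi$. With $\phi$ the standard normal density, put
$$p(\eta)=e^{\eta^2/2}\,\mathbb E_\eta\psi(T)=\int\psi(x)\phi(x)e^{x\eta}dx .$$
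The first-order change in risk is one fifth of
$$\mathbb E_\eta[(y-T^2-\lambda)\psi(T)]=e^{-\eta^2/2}\big[(y-\lambda)p(\eta)-p''(\eta)\big].\tag{A.6}$$

*Sufficiency.* Let $e_-\le\lambda\le e_+$. Suppose that $g+\psi$ has weakly smaller risk everywhere and that $\psi$ is not almost everywhere zero. By (A.1), $R(\eta^2,\eta)=O(|\eta|^{2/5})$. Comparing risks at $y=\eta^2$ shows that $\mathbb E_\eta(g+\psi)\le5R(\eta^2,\eta)/\eta^2$ for $\eta\ne0$. So $p$ is finite and smooth on the line, and $P(\eta)=e^{-\eta^2/2}p(\eta)$ satisfies
$$P(\eta)\le O(|\eta|^{-8/5}).\tag{A.7}$$
Strict convexity and (A.6) give
$$p''(\eta)>(y-\lambda)p(\eta)\quad\text{for all }\eta\text{ and all }y\in[V_-(\eta),V_+(\eta)].\tag{A.8}$$

The lowest eigenvalue for the potential $(1-\theta)V_-+\theta V_+$ is an infimum of affine functions of $\theta$. It is concave and upper semicontinuous, hence continuous, on $[0,1]$. So some such potential $V$ has lowest eigenvalue $\lambda$. Let $p_0>0$ be its eigenfunction.

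By (A.8) with $y=V(\eta)$, the Wronskian $W=p'p_0-pp_0'$ is strictly increasing. After reflecting $\eta$ if necessary, $W(0)\ge0$, so $W\ge W(1)>0$ on $[1,\infty)$. Since $(p/p_0)'=W/p_0^2$, we have $p>0$ for all large $\eta$. Moreover $p'>0$ at arbitrarily large points. Otherwise $p$ would be eventually bounded, and $W\le p|p_0'|\to0$.

For large $\eta$ we have $V_+-\lambda\ge\eta^2-1$. This is clear if $B>0$, and if $B=0$ then $\lambda=e_\pm(0)=1$. Hence, by (A.8), for large $\eta$,
$$(P'+2\eta P)'=e^{-\eta^2/2}\big[p''-(\eta^2-1)p\big]>0 .$$
Also $P'+2\eta P=e^{-\eta^2/2}(p'+\eta p)$ is positive at arbitrarily large points. So it eventually exceeds some $\epsilon>0$. Integrating $(e^{\eta^2}P)'\ge\epsilon e^{\eta^2}$ gives $\liminf_{\eta\to\infty}\eta P(\eta)\ge\epsilon/2$, which contradicts (A.7).

*Necessity.* If $\lambda>e_+$, let $p_0$ be the positive lowest eigenfunction for $V_+$. If $\lambda<e_-$, let $p_0$ be minus the one for $V_-$. In both cases there is $\beta>0$ such that
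$$(y-\lambda)p_0-p_0''\le-\beta|p_0|\qquad\text{for all }y\in[V_-,V_+].$$
Let $q_0=e^{-\eta^2/4}p_0$, and define
$$\mathcal L_yq=e^{-\eta^2/4}\Big(y-\lambda-\frac{d^2}{d\eta^2}\Big)(e^{\eta^2/4}q)=-q''-\eta q'+\Big(y-\lambda-\frac12-\frac{\eta^2}4\Big)q .$$
Since $V_--\eta^2/4\to\infty$ and $q_0$ has no zeros, a large enough constant $L$ gives $\mathcal L_y(Lq_0-1)\le-2$ for all $\eta$ and all $y\in[V_-,V_+]$.

Convolve $q_0$ with $n\zeta(n\,\cdot)$, where $\zeta$ is a real Schwartz function with integral one and compactly supported Fourier transform. As $n\to\infty$, the result $q_n$ and its first two derivatives converge to those of $q_0$, uniformly with weight $1+\eta^2$. So for some $n$, the function $q=Lq_n-1$ satisfies $\mathcal L_yq\le-1$ throughout.

The Fourier transform of $q_n$ is bounded and compactly supported. Dividing it by a Gaussian yields a bounded function $\chi$ with
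$$q(\eta)=2^{-1/2}\,\mathbb E\chi(\eta/2+Z/\sqrt2).$$
Take $\psi(x)=e^{-x^2/2}\chi(x)$. Completing the square gives $p=e^{\eta^2/4}q$, so (A.6) is at most $-e^{-\eta^2/4}$.

For small $\epsilon>0$ we have $|\epsilon\psi|\le g/2$. The second-order remainder in the loss of $g+\epsilon\psi$ is then at most $L'\epsilon^2e^{-T^2/2}$, with $L'$ free of $y$ and $\epsilon$. The risk therefore changes by at most $(-\epsilon/5+L'\epsilon^2)e^{-\eta^2/4}$. For small $\epsilon$ this is negative on the whole parameter space.

*The special cases.* The harmonic oscillator has lowest eigenvalue 1, and $V_-\le\eta^2\le V_+$. This gives (i).

For $B=1$, the function $(|\eta|+1)e^{-(|\eta|+1)^2/2}$ is positive and $C^2$, and it solves $-p''+V_+p=3p$. So $e_+(1)=3$. Since $e_+$ is strictly increasing and $e_-\le1$, (ii) follows.

The trial function $\pi^{-1/4}e^{-\eta^2/2}$ gives $e_+(B)\le1+B^2+2B/\sqrt\pi<\lambda_B$. Together with $1<\underline\lambda$ and Theorem 4.1, this gives (iii). $\square$

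**Proof of Theorem 5.1:** We use the hardest one-dimensional subfamily argument of Donoho (1994). Let $\|m\|^2=\sum_im(X_i)^2/\sigma^2(X_i)$. A linear estimator has finite maximal risk only if it satisfies Assumption 2.3. Since $\mathcal M$ is symmetric,
$$\rho=\min_{\gamma\in\mathbb R^N}\ \sup_{x\ge0,\,m\in\mathcal M}\Big\{2x\Big(\Delta(m)-\sum_i\gamma_im(X_i)\Big)-x^2+\sum_i\gamma_i^2\sigma^2(X_i)\Big\}.$$
The objective is convex in $\gamma$ with compact sublevel sets. It is concave in the vector $(x,x\Delta(m),xm(X_1),\dots,xm(X_N))$, which ranges over a convex set. The minimax theorem allows us to exchange the two operations, and gives
$$\rho=\sup_{m\in\mathcal M}\frac{\Delta(m)^2}{1+\|m\|^2}.$$

Donoho, Liu and MacGibbon (1990) show that the minimax mean squared error for a unit-variance normal mean in $[-\tau,\tau]$ is at least $\frac45\tau^2/(1+\tau^2)$. By sufficiency, the minimax mean squared error for $\Delta$ over $\mathcal M_0=\{\theta m:|\theta|\le1\}$ is then at least $\frac45\Delta(m)^2/(1+\|m\|^2)$. This is also immediate when $\|m\|=0$. Lemma A.3 gives $\Pi\ge\frac{32}{25}\rho$.

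By Theorem 4.1(ii), the stated rule has price $\frac85\rho$ if $B^2\ge5/3$. Otherwise its parameter strip lies inside the strip for $B^2=5/3$, and its price is at most $\frac{64}{15}r\le\frac{64}{15}\rho$. $\square$

**Proof of Theorem 5.2:** We have $F(x)=\sum_k\mu_kx^{2k}/(2k)!$, where integration by parts gives $\mu_0=1$ and $\mu_k=1+2k\mu_{k-1}$. This recursion implies $F''=(x^2+3)F+x\sinh x$. Hence $a^\dagger=F''/F$, which is the posterior mean of $\delta^2$ under the stated prior.

*Minimaxity.* In $2F-(x^2+3)x\sinh x$, the coefficient of $x^{2k}/(2k)!$ is $2\mu_k-(8k^3-12k^2+10k)$. For $k=0,\dots,4$ this equals $2,0,-10,20,906$. It is positive for larger $k$, because $\mu_k\ge2^kk!$. The polynomial $2-\frac5{12}x^4+\frac{906}{40320}x^8$ has negative discriminant as a quadratic in $x^4$, so the whole series is positive. With $a=T^2+3$ it follows that
$$a\le a^\dagger(T)\le a+2/a .$$
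Since $\partial_a\ell\le\frac4{25}a^{-4/5}$, we get $\ell(y,a^\dagger)\le\ell(y,a)+\frac8{25}a^{-9/5}$. As in (A.2), with $\lambda=3$ and $\eta^2=y$,
$$\tfrac8{25}\mathbb Ea^{-9/5}=C\int\frac{2t^2w}{s}\,u^{-6/5}e^{-yu}du .$$
So $(y+\kappa)^{1/5}$ exceeds the risk of $a^\dagger$ by at least $D_Q(y)$, where $Q=Q_3-2t^2=1+0.8t+4.8t^2+12t^3$. Here
$$S_Q=1.36\,t+53.12\,t^2+111.36\,t^3-43.2\,t^4-144\,t^5 .$$
By Jensen's inequality and $\Pr(|Z|>1)>0.3$,
$$D_Q(0)\ge1.6^{1/5}-\tfrac45\,4^{1/5}-\tfrac8{25}\big(0.7\cdot3^{-9/5}+0.3\cdot4^{-9/5}\big)>1.098-1.056-0.039>0 .$$
Lemma A.2 and Theorem 4.1(i) show that the price is $\kappa r$.

*Admissibility.* We use the method of Blyth (1951). For $0\le\epsilon\le1$ let $\pi_\epsilon(\delta)=|\delta|\mathbf 1_{|\delta|\ge1}e^{-\epsilon\delta^2}$. Its Bayes rule is $a_\epsilon=\mathbb E_\epsilon[\delta^2|T]$, and $a_0=a^\dagger$.

The posterior law of $|\delta|$ is proportional to $(1+e^{-2|T|\delta})\,\nu(d\delta)$, where $\nu$ is a probability measure on $[1,\infty)$ whose log density has second derivative at most $-1$. For such a measure, $\mathbb V_\nu(\varphi)\le\mathbb E_\nu\varphi'^2$ (Brascamp and Lieb, 1976). The reweighting factor lies in $[1,2]$, so the posterior satisfies the same inequality with constant 2. Taking $\varphi=\delta^2$,
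$$0\le-\partial_\epsilon\log a_\epsilon=\frac{\mathbb V_\epsilon(\delta^2|T)}{\mathbb E_\epsilon[\delta^2|T]}\le8 .$$
Thus $e^{-8\epsilon}\le a_\epsilon/a^\dagger\le1$. The posterior excess loss $\ell(a_\epsilon,a^\dagger)-a_\epsilon^{1/5}$ is therefore at most a constant times $\epsilon^2(a^\dagger)^{1/5}$. So the $\pi_\epsilon$-integrated risk of $a^\dagger$ exceeds the minimum by at most a constant times
$$\epsilon^2\int|\delta|e^{-\epsilon\delta^2}(\delta^2+5)^{1/5}d\delta=O(\epsilon^{4/5}).$$

Suppose another rule dominated $a^\dagger$. By strict convexity, their average on the scale $g=a^{-4/5}$ would have strictly smaller risk than $a^\dagger$ at every $\delta$. Its integrated improvement under $\pi_\epsilon$ would be at least its improvement under $\pi_1$, which is a positive constant. Letting $\epsilon\to0$ gives a contradiction. $\square$
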